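\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\AS}{\mathrm{AS}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Live}{\mathrm{Live}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\bn}{\bits^n}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}

\begin{document}

\title{Average sensitivity of iterated unate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diakonikolas, Raghavendra, Servedio and Tan proved that a degree-$d$
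polynomial threshold function (PTF) over $\bn$ has average sensitivity at
most $2n^{1-1/2^d}$. Their induction uses one property of PTFs: the direction
in which the function can change along a coordinate is dictated by a function
of the same kind, of order one less. We call the Boolean functions with this
property \emph{unate of order $d$}. Order one is ordinary unateness.

We show that the exponent $1-1/2^d$ is optimal for this class, for every fixed
$d\ge2$. The maximum average sensitivity is $\Theta(n^{3/4})$ for $d=2$, and
it is $n^{1-1/2^d}$ up to a factor $(\log n)^{O(d)}$ in general. PTFs
themselves are now known to have average sensitivity $O(d\sqrt n)$. Thus
iterated unateness, which accounts for the Gotsman--Linial bound in degree one,
yields no better exponent than $1-1/2^d$ in any higher degree. We also show
that learning the class to error $1/100$ under the uniform distribution has
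membership query complexity $2^{\widetilde\Theta(n^{1-1/2^d})}$.

The main ingredients are a tree of random DNFs, in which terms are unions of
earlier terms, and a sequence of orientations of the hypercube, each of which
is monotone with respect to the one before.
\end{abstract}

\section{Introduction}

A Boolean function $f:\bn\to\bits$ is \emph{unate} if it is nondecreasing or
nonincreasing in each coordinate. Equivalently, each discrete derivative
\[
D_if(x)=\tfrac12\big(f(x^{i\to1})-f(x^{i\to-1})\big)
\]
is everywhere nonnegative or everywhere nonpositive. Halfspaces are unate,
and this alone implies that their average sensitivity is at most $\sqrt n$.
Here the \emph{average sensitivity} is $\AS(f)=\sum_i\Inf_i(f)$, where
$\Inf_i(f)=\Pr[D_if(x)\neq0]$ and $x$ is uniform.

A degree-$d$ polynomial threshold function (PTF) is a function $\sign(p)$ with
$p$ a real polynomial of degree at most $d$. Gotsman and Linial~\cite{GL}
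made a conjecture whose asymptotic form is that such functions have average
sensitivity $O(d\sqrt n)$. Among the first sublinear estimates was
\begin{equation}\label{eq:drst}
\AS(f)\le 2n^{1-1/2^d},
\end{equation}
due to Diakonikolas, Raghavendra, Servedio and Tan~\cite[Theorem~1.2]{DRST}.
Harsha, Klivans and Meka~\cite{HKM} found the same exponent independently. The
proof iterates the argument for unate functions, and it applies the
Cauchy--Schwarz inequality once for each degree. In this paper we ask how much
of the resulting loss could be avoided by a better use of the same hypothesis.
The answer is at most a polylogarithmic factor.

\subsection{Iterated Unateness}

We begin by isolating the hypothesis.

\begin{definition}
A function $g:\bn\to\bits$ is a \emph{guide for $f$ in direction $i$} if $g$
does not depend on $x_i$ and $g(x)D_if(x)\ge0$ for all $x$. The class $\U_0$
consists of the two constant functions. For $d\ge1$, the class $\U_d$ consists
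of the functions $f:\bn\to\bits$ that have a guide in $\U_{d-1}$ in every
direction. Its members are \emph{unate of order $d$}.
\end{definition}

Thus $\U_1$ is the class of unate functions. The function $\sign(D_ip)$ is a
guide for $\sign(p)$ in direction $i$, so $\U_d$ contains every degree-$d$
PTF. The class is not named in~\cite{DRST}, but the proof of \eqref{eq:drst}
given there applies to all of it; see Fact~\ref{fact:upper}.

\subsection{Main Results: Lower Bounds on Average Sensitivity}

For order two, \eqref{eq:drst} is tight up to a constant.

\begin{theorem}\label{thm:two}
There is a function $f\in\U_2$, with monotone guides, such that
$\AS(f)=\Omega(n^{3/4})$.
\end{theorem}

Our main result treats every order. Logarithms are to base two, and we write
\[
\kappa=\kappa(n,d)=\frac{n^{1-1/2^d}}{(\log n)^{20d}}.
\]

\begin{theorem}\label{thm:as}
Fix $d\ge2$ and let $n$ be sufficiently large. There is a function $f\in\U_d$
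with $\sum_{|S|>\kappa/4}\widehat f(S)^2\ge1/11$. Consequently
\[
\frac{n^{1-1/2^d}}{44(\log n)^{20d}}\ \le\ \max_{f\in\U_d}\AS(f)\ \le\ 2n^{1-1/2^d}.
\]
\end{theorem}

So neither the exponent in \eqref{eq:drst}, nor the Fourier concentration to
small constant error that it implies, admits a polynomial improvement for
$\U_d$. We derive Theorem~\ref{thm:as} from a structural statement: on a
constant fraction of the cube, a member of $\U_d$ can be prescribed freely on
very small pieces.

\begin{theorem}\label{thm:cells}
Fix $d\ge2$ and let $n$ be sufficiently large. There are pairwise disjoint
sets $C_1,\dots,C_N\subseteq\bn$, each of measure at most $2^{-\kappa}$ and of
total measure at least $1/10$, with the following property. For every
$\sigma\in\bits^N$ there is an $f_\sigma\in\U_d$ that equals $\sigma_r$ on
$C_r$ for all $r$.
\end{theorem}

\subsection{Application: learning iterated unate functions}

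The bound \eqref{eq:drst} gives a learning algorithm for $\U_d$, and
Theorem~\ref{thm:cells} shows that it is close to optimal.

\begin{theorem}\label{thm:learn}
Fix $d\ge2$. Under the uniform distribution, $\U_d$ can be learned to error
$1/100$ from random examples in time $n^{O(n^{1-1/2^d})}$. Every algorithm
that achieves this error with probability at least $1/2$ needs
$\Omega(2^{\kappa})$ queries, even if it may make membership queries.
\end{theorem}

\paragraph{Related work.}
For PTFs, \eqref{eq:drst} has been superseded. Bounds with exponent
$1-\Theta(1/d)$ appear already in~\cite{DRST,HKM}. Kane~\cite{Kane} obtained
$\sqrt n\,(\log n)^{O_d(1)}$, and a recent preprint of OpenAI~\cite{OAI} proves
$8d\sqrt n$, which has the right order for $d\le\sqrt n$. All of these
arguments use more about the polynomial than the signs of its derivatives.
Our results show that some such use is necessary. In particular, our examples
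are not degree-$d$ PTFs. We know of no earlier lower bound for $\U_d$ beyond
the $\Omega(d\sqrt n)$ given by the symmetric PTFs of~\cite{GL}.

The case $d=1$ of our theorems is classical. Talagrand's random
DNF~\cite{Tal} is a monotone function with constant Fourier weight at degrees
$\Omega(\sqrt n)$; see also~\cite{MO}. The corresponding learning bounds are
due to Bshouty and Tamon~\cite{BT} and to Blum, Burch and
Langford~\cite{BBL}. Blais et al.~\cite{BCOST} extended them to functions
that alternate at most $k$ times on every chain. In that hierarchy the
average sensitivity is $O(k\sqrt n)$, so the exponent stays at $1/2$.

Our building block is a Poissonized form of Talagrand's DNF. Chen, Waingarten
and Xie~\cite{CWX} nested such DNFs to prove testing lower bounds. In their
construction a satisfied term selects a new random formula over the original
variables. In ours, the terms of one DNF are the variables of the next.

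\subsection{Techniques}

\subsubsection{Order two}

Take random monotone terms of width about $\sqrt n$, in such number that a
typical input satisfies about $\sqrt n$ of them. The number $Y(x)$ of satisfied
terms changes along a constant fraction of the edges. Given the Hamming weight
of $x$, however, its standard deviation is only about $n^{1/4}$. Comparing
$Y(x)$ with its conditional mean therefore gives average sensitivity about
$n/n^{1/4}$. The comparison can move up only along an edge that completes a
term, and down only along an edge that does not. Completing a term is a
monotone event, so the function lies in $\U_2$.

\subsubsection{Higher orders}

We repeat this step, treating the satisfied terms as variables. In generation
$k$ about $n^{1/2^k}$ terms are satisfied, and each has width about
$n^{1-1/2^k}$. The difficulty is that a family of generation $k+1$ is useful
only while the count in generation $k$ lies in a narrow window. Many windows
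are needed to cover a constant fraction of the cube, and they have to be
joined without raising the order.

To join them, we view a system of guides as an orientation of the hypercube.
The functions it guides are the indicators of sets that no directed edge
leaves. We build orientations $\Or_0,\dots,\Or_{d-1}$, where roughly speaking
an edge points up in $\Or_j$ if it completes a term of generation $j$. Each
orientation is defined by a closure under the previous one, which makes the
bound on the order immediate.

What remains is to show that directed paths cannot travel between typical
points of different windows. For this we arrange the windows in a binary tree
and place a small random DNF, called a \emph{clock}, at each branching. We
show that the relevant paths never lose a term of the clocks above their
window, so they cannot move to an earlier window. We also bound how far they
can climb, so they cannot move to a later one.

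\subsection{Organization}

Section~\ref{sec:prel} contains notation and standard facts.
Theorem~\ref{thm:two} is proved in Section~\ref{sec:two}, and
Theorem~\ref{thm:cells} in Section~\ref{sec:main}. We deduce
Theorem~\ref{thm:as} in Section~\ref{sec:fourier} and Theorem~\ref{thm:learn}
in Section~\ref{sec:learn}. Section~\ref{sec:disc} lists some open questions.

\section{Definitions and Background}\label{sec:prel}

\subsection{Basic Definitions}

We identify $x\in\bn$ with the set $\{i:x_i=1\}$, and write $|x|$ for its
size. For $i\in x$, the edge $(x,i)$ joins its \emph{top} $x$ to its
\emph{bottom} $x-i$. Measures, norms and inner products refer to the uniform
distribution. For an interval $J$ we write $|J|$ for its length.

An \emph{orientation} directs every edge up or down. A set of points is
\emph{closed} under the orientation if no directed edge leaves it. The
indicator of a set is $1$ on the set and $-1$ elsewhere. By induction on $d$,
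the class $\U_d$ contains the constants and is closed under fixing a variable.

\begin{lemma}\label{lem:tower}
Let $\Or_0$ direct every edge up. Suppose that for $1\le j\le d-1$ and
$i\in[n]$ there is a set $P_{j,i}$, closed under $\Or_{j-1}$, such that an edge
$(x,i)$ points up in $\Or_j$ exactly when $x\in P_{j,i}$. Then the indicator
of every set closed under $\Or_{d-1}$ lies in $\U_d$.
\end{lemma}

\begin{proof}
Let $g_{j,i}(x)$ be $1$ if $(x\cup\{i\},i)$ points up in $\Or_j$, and $-1$
otherwise. This is a guide in direction $i$ for the indicator of any set
closed under $\Or_j$. We have $g_{0,i}\in\U_0$. If all the $g_{j-1,i}$ lie in
$\U_{j-1}$, then the indicator of each $P_{j,i}$ lies in $\U_j$. So does its
restriction to $x_i=1$, which is $g_{j,i}$. By induction
$g_{d-1,i}\in\U_{d-1}$ for all $i$, and the lemma follows.
\end{proof}

For completeness we recall why \eqref{eq:drst} holds on $\U_d$. The argument
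is that of~\cite[Section~6]{DRST}; compare~\cite[Lemma~1.7]{HKM}.

\begin{fact}\label{fact:upper}
Every $f\in\U_d$ has $\AS(f)\le2n^{1-1/2^d}$.
\end{fact}

\begin{proof}
Let $g_1,\dots,g_n\in\U_{d-1}$ be guides. Then
$\Inf_i(f)=\E[g_iD_if]=\E[fx_ig_i]$. For $i\ne l$ we have
$\E[x_ix_lg_ig_l]=\E[D_lg_i\cdot D_ig_l]\le(\Inf_l(g_i)+\Inf_i(g_l))/2$. Hence
\[
\AS(f)^2\le\E\Big[\Big(\sum_ix_ig_i\Big)^2\Big]\le n+\sum_i\AS(g_i),
\]
and the bound follows by induction on $d$.
\end{proof}

\subsection{Probabilistic Facts}

We use the Chernoff and Hoeffding bounds, and the following standard facts.

\begin{fact}\label{fact:poisson}
Let $Z$ be Poisson with mean $\lambda$. Then
$\Pr[|Z-\lambda|\ge t]\le2\exp(-t^2/(2\lambda+2t))$ for $t>0$. If
$\lambda\le1$, then $\Pr[Z\ge m]\le1/m!$ for every positive integer $m$.
\end{fact}

\begin{fact}[hypercontractivity; see {\cite[Chapter~9]{OD}}]\label{fact:hyper}
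Let $F:\bn\to\mathbb R$, and let $F^{\le t}$ be the part of its Fourier
expansion of degree at most $t$. Then $\|F^{\le t}\|_2^2\le3^t\|F\|_{4/3}^2$.
\end{fact}

A \emph{family} is a finite multiset of subsets of $[n]$, called \emph{terms}.
Repeated copies of a set count as different terms. A term is a \emph{term of
$x$} if it is contained in $x$. We build new families from old ones as follows.

\begin{definition}\label{def:union}
Given a family $\mathcal B$, an interval $J$ with $|J|\ge1$, and $\mu>0$, put
\[
\lambda(y)=\mu\,2^{(y-\min J)/|J|},\qquad\theta=2^{1/|J|}-1.
\]
The \emph{random $(J,\mu)$-family over $\mathcal B$} contains, independently
for each set $S$ of terms of $\mathcal B$, a Poisson number of copies of the
union of $S$, with mean $\lambda(0)\theta^{|S|}$. The members of $S$ are the
\emph{parts} of these copies.
\end{definition}

The function $\lambda$ is increasing and convex, and it maps $J$ onto
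$[\mu,2\mu]$. On $J$,
\begin{equation}\label{eq:slope}
\frac{\mu}{2|J|}\le\lambda'\le\frac{2\mu}{|J|}.
\end{equation}
A union is contained in $x$ exactly when all its parts are. The binomial
theorem therefore gives the following.

\begin{fact}\label{fact:union}
Suppose $x$ has $y$ terms in $\mathcal B$, of which $r$ contain the coordinate
$i$. In the new family, the numbers of terms of $x$ that avoid $i$ and that
contain $i$ are independent Poisson variables, with means $\lambda(y-r)$ and
$\lambda(y)-\lambda(y-r)$. The expected number of terms of $x$ with fewer than
$t$ parts is $\lambda(y)\Pr[\mathrm{Bin}(y,q)<t]$, where
$q=1-2^{-1/|J|}\ge1/(2|J|)$.
\end{fact}

\section{Unate Functions of Order Two}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $J=[n/2,n/2+\sqrt n]$. Take the random $(J,\sqrt n/2)$-family over the $n$
singletons, and let $Y(x)$ be the number of terms of $x$. By \eqref{eq:slope},
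the slope of $\lambda$ on $J$ lies in $[1/4,1]$. For an integer $m$, put
$\Lambda(m)=\lfloor\lambda(m')\rfloor$, where $m'$ is the point of $J$ nearest
to $m$. Then $\Lambda(m+1)-\Lambda(m)\in\{0,1\}$. Define
\[
f(x)=1\quad\Longleftrightarrow\quad Y(x)\ge\Lambda(|x|).
\]
Let $g_i(x)=1$ if some term of $x\cup\{i\}$ contains $i$, and $g_i(x)=-1$
otherwise. This function is monotone and does not depend on $x_i$. If
$g_i(x)=1$, adding $i$ raises $Y$ by at least one, so $D_if(x)\ge0$. Otherwise
it leaves $Y$ unchanged, so $D_if(x)\le0$. Thus $f\in\U_2$.

Consider an edge whose endpoints have sizes $m,m+1\in J$. A constant fraction
of all edges are of this kind. At the bottom, $Y$ is Poisson with mean
$\lambda(m)=\Theta(\sqrt n)$. By Stirling's formula it equals $\Lambda(m)-1$
with probability $\Omega(n^{-1/4})$. By Fact~\ref{fact:union}, the increase of
$Y$ along the edge is an independent Poisson variable with mean at least
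$1/4$, so it is at least $2$ with constant probability. When both events occur,
$f$ changes along the edge. Hence $\E[\AS(f)]=\Omega(n^{3/4})$.
\end{proof}

\section{Unate Functions of Higher Order}\label{sec:main}

In this section we prove Theorem~\ref{thm:cells}. Throughout, $d\ge2$ is fixed,
$n$ is sufficiently large, and
\[
L=\lceil\log^2n\rceil,\qquad K=L^6,\qquad s=L^{-9}.
\]

\subsection{Overview of proof}

In Section~\ref{sec:tree} we attach a random family to each node of a tree,
and use these families to define disjoint subsets of the cube called
\emph{cells}. Section~\ref{sec:prob} proves the first of two claims.

\begin{claim}\label{claim:cells}
The families can be chosen so that each cell has measure at most $2^{-\kappa}$
and the cells have total measure at least $1/10$.
\end{claim}

The rest of the argument is deterministic. In Section~\ref{sec:orient} we
define orientations $\Or_0,\dots,\Or_{d-1}$ of the form required by
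Lemma~\ref{lem:tower}. Sections~\ref{sec:confine} and~\ref{sec:finish} prove
the second claim.

\begin{claim}\label{claim:nopath}
No directed path of $\Or_{d-1}$ leads from one cell to a different cell.
\end{claim}

\subsubsection{Proof of Theorem~\ref{thm:cells} from the two claims}

Let $C_1,\dots,C_N$ be the cells. Given $\sigma$, let $f_\sigma$ be the
indicator of the set of points reachable in $\Or_{d-1}$ from the cells $C_r$
with $\sigma_r=1$. This set is closed, so $f_\sigma\in\U_d$ by
Lemma~\ref{lem:tower}. By Claim~\ref{claim:nopath} it meets no cell with
$\sigma_r=-1$. Claim~\ref{claim:cells} gives the bounds on the measures. \qed

\subsection{A tree of random families}\label{sec:tree}

The tree has \emph{main nodes}, each with a \emph{rank} in $\{0,\dots,d\}$, and
\emph{clocks}. Every node $v$ other than the root carries a closed interval
$J_v$.
\begin{itemize}
\item The root is a main node of rank $0$. Its only child is a main node of
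rank $1$, with interval $[n/2,n/2+\sqrt n]$. Put $M_0=n/2$ and $W_0=\sqrt n$.
\item For $1\le k\le d-1$ put $M_k=sW_{k-1}$. A main node of rank $k$ has one
child, a clock with interval $[M_k,2M_k]$. A clock with interval $J$ has a left
and a right child. Their intervals are what remains of $J$ after an open
interval of length $|J|/L$ is deleted from its middle. These children are
clocks if their intervals are longer than $3L^5\sqrt{M_k}$. Otherwise they are
main nodes of rank $k+1$, and $W_k$ denotes the length of their intervals.
\item The main nodes of rank $d$ are the leaves.
\end{itemize}
By induction, for $1\le k\le d-1$,
\begin{equation}\label{eq:sizes}
n^{1/2^k}/L^9\le M_k\le n^{1/2^k},\qquad L^5\sqrt{M_k}\le W_k\le3L^5\sqrt{M_k}.
\end{equation}
In particular all the intervals have length $n^{\Omega(1)}$. Their lengths
decrease along every branch, and the tree has depth at most $\log n$.

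We write $a\preceq v$ if $a$ is $v$ or an ancestor of $v$, and $a\prec v$ if
also $a\ne v$. A node is \emph{internal} if it is neither the root nor a leaf.
The \emph{base} $b(v)$ of a non-root node is the last main node $a\prec v$, and
the \emph{level} of $v$ is the rank of its base. Thus a main node of rank $k+1$
has level $k$, and a clock has the same base as its children.

Put $\mu_v=K$ for a clock, $\mu_v=M_k$ for an internal main node of rank $k$,
and $\mu_v=1$ for a leaf. Then
\begin{equation}\label{eq:mu}
\mu_v\le s|J_v|,\quad\text{with equality for internal main nodes.}
\end{equation}
The family of the root consists of the $n$ singletons. The family of any other
node $v$ is a fresh random $(J_v,\mu_v)$-family over that of $b(v)$. We call its
members \emph{$v$-terms}, write $\lambda_v$ for the function in
Definition~\ref{def:union}, and let $Y_v(x)$ be the number of $v$-terms of $x$.

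A point $x$ \emph{reaches} $v$ if $Y_{b(a)}(x)\in J_a$ for every non-root
$a\preceq v$. Siblings have disjoint intervals, so the nodes reached by $x$ lie
on one branch. The point is \emph{typical} if the following hold for every
non-root node $v$ that it reaches:
\begin{itemize}
\item[(T1)] $|Y_v(x)-\lambda_v(Y_{b(v)}(x))|\le L\sqrt{\mu_v}$;
\item[(T2)] every coordinate lies in at most $L$ of the $v$-terms of $x$;
\item[(T3)] if $v$ is a main node of rank $k+1$, then every $v$-term of $x$ has
at least $M_k/(4W_k)$ parts.
\end{itemize}
A point is \emph{good} if it is typical and reaches a leaf. For a leaf $v$ and
a $v$-term $T$, the \emph{cell} $C(v,T)$ is the set of good points that reach
$v$ and have $T$ as their only $v$-term. We discard empty cells.

An internal node $v$ is \emph{tame} at $x$ if $Y_v(x)\le3\mu_v$ and (T2) holds
for $v$ and $x$. By (T1), every internal node reached by a good point is tame
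at that point. If $v$ is the root, or is tame at the top of an edge, then $Y_v$
changes by at most $L$ along that edge.

\subsection{Proof of Claim~\ref{claim:cells}}\label{sec:prob}

\paragraph{Cells are small.}
Let $x\in C(v,T)$, and consider the terms of $x$ at the main nodes on the
branch to $v$. By (T3) and (T2), a term at rank $k+1$ is at least
$M_k/(4LW_k)$ times as large as the smallest term at rank $k$. So by
\eqref{eq:sizes},
\[
|T|\ge\prod_{k=0}^{d-1}\frac{M_k}{4LW_k}=\frac{n\,s^{d-1}}{2(4L)^dW_{d-1}}
\ge\frac{n^{1-1/2^d}}{6\cdot4^dL^{10d-4}}\ge\kappa.
\]
Every point of the cell contains $T$, so its measure is at most $2^{-\kappa}$.

\paragraph{Almost all points are typical.}
Fix $x$ and expose the families one at a time along the branch that it
follows. Suppose that $x$ reaches $v$ and that no condition has failed above
$v$. By Facts~\ref{fact:union} and~\ref{fact:poisson}, (T1) fails with
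probability $e^{-\Omega(L)}$. A given coordinate lies in at most $L$ of the
$b(v)$-terms of $x$. By convexity, \eqref{eq:slope} and \eqref{eq:mu}, the
number of $v$-terms of $x$ containing it is Poisson with mean at most
$2sL\le1$. So (T2) fails with probability at most $n/L!$. For (T3), the
binomial variable in Fact~\ref{fact:union} has mean at least
$M_k/(2W_k)=n^{\Omega(1)}$, so the Chernoff bound gives failure probability
$\exp(-n^{\Omega(1)})$. The branch has at most $\log n$ non-root nodes.
Therefore $x$ is typical with probability $1-o(1)$.

\paragraph{Many points reach a leaf.}
Now let $x$ be uniform as well. Let $p_k$ be the maximum, over main nodes $u$
of rank $k$ and integers $y\ge0$, of
$\Pr[x\text{ reaches }u\text{ and }Y_u(x)=y]$. Then $p_0\le1/\sqrt n$.

Let $u$ have rank $k$, where $1\le k\le d-1$. The values of $\lambda_u$ at the
integers of $J_u$ are at least $s/2$ apart. The function
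$\lambda\mapsto e^{-\lambda}\lambda^y/y!$ on $[0,\infty)$ is unimodal, is at
most $1$, and has integral $1$. Its sum over those values is therefore at most
$1+2/s\le3/s$. Conditioning on $Y_{b(u)}(x)$ gives $p_k\le3p_{k-1}/s$, and so
$p_k\le(3/s)^k/\sqrt n$.

There are at most $\prod_{l=1}^{k-1}M_l/W_l=s^k\sqrt n/M_k$ main nodes of rank
$k$. Suppose that a typical $x$ reaches such a node $u$, but no main node of
rank $k+1$. Then $Y_u(x)$ lies in one of the deleted intervals, or lies outside
$[M_k,2M_k]$ and within $L\sqrt{M_k}$ of it. This leaves
$O(M_k(\log n)/L+L\sqrt{M_k})=o(M_k)$ possible values. The probability that it
happens for some $u$ of rank $k$ is thus at most
\[
\frac{s^k\sqrt n}{M_k}\cdot o(M_k)\cdot\frac{(3/s)^k}{\sqrt n}=o(1).
\]

By the central limit theorem, $x$ reaches the main node of rank $1$ with
probability at least $0.47$. Hence it reaches a leaf with probability at least
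$0.47-o(1)$. Given that it reaches the leaf $v$, the count $Y_v(x)$ is a
mixture of Poisson variables with means in $[1,2]$, and so equals $1$ with
probability at least $2e^{-2}>0.27$. The expected total measure of the cells
is therefore at least $0.47\cdot0.27-o(1)>1/10$. We fix families that attain
this bound. \qed

\subsection{Locating a point in the tree}

We next describe two one-sided tests. The first uses the clocks to check that
a point is not to the left of a node. The second checks that it is not to the
right.

A point $x$ has \emph{started} $v$ if
\[
Y_\pi(x)\ge\lambda_\pi(\min J_a)-L\sqrt K
\]
whenever $\pi$ is a clock and $a$ is a child of $\pi$ with $a\preceq v$.

For a node $a$ of level at least $1$, with base $u$, put
\[
h_a(x)=Y_{b(u)}(x),\qquad\beta_a=\lambda_u^{-1}(\max J_a)\in J_u,\qquad
\gamma_a=L^6|J_a|.
\]
The \emph{overshoot} $o_v(x)$ is the maximum of $0$ and the numbers
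$(h_a(x)-\beta_a)/\gamma_a$, over all $a\preceq v$ of level at least $1$. It is
nondecreasing in $x$, and $o_a\le o_v$ for $a\preceq v$. If every internal
$a\prec v$ is tame at the top of an edge, then $o_v$ changes by at most
$L/\gamma_v$ along the edge.

\begin{lemma}\label{lem:sep}
Let $z$ be a good point.
\begin{enumerate}
\item[(i)] If $z$ reaches $v$, then $z$ has started $v$ and $o_v(z)\le1$.
\item[(ii)] Let $a,a'$ be the left and right children of a clock $\pi$. If $z$
reaches $a$, then it has not started $a'$. If $z$ reaches $a'$, then
$o_a(z)>L$.
\item[(iii)] If $z$ has started $v$ and $o_v(z)\le L$, then $z$ reaches $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition (T1) for the clocks above $v$ shows that $z$ has started $v$.
Let $a\preceq v$ have level $k\ge1$ and base $u$. By (T1) for $u$,
\[
\lambda_u(h_a(z))\le Y_u(z)+L\sqrt{M_k}\le\lambda_u(\beta_a)+L\sqrt{M_k}.
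\]
Both $h_a(z)$ and $\beta_a$ lie in $J_u$, where $\lambda_u'\ge s/2$. So
$h_a(z)-\beta_a\le2L^{10}\sqrt{M_k}\le\gamma_a$, by \eqref{eq:sizes}.

(ii) The gap between $J_a$ and $J_{a'}$ has length $|J_\pi|/L$. Across it
$\lambda_\pi$ increases by at least $K/(2L)>2L\sqrt K$. Together with (T1) for
$\pi$, this gives the first statement. For the second, let $u$ be the base of
$a$ and $k$ its rank. If $z$ reaches $a'$, then (T1) and \eqref{eq:sizes} give
\[
\lambda_u(h_a(z))\ge\max J_a+2|J_a|/L-L\sqrt{M_k}\ge\lambda_u(\beta_a)+|J_a|/L.
\]
Since $\lambda_u'\le2s$ on $J_u$, we get
$h_a(z)-\beta_a\ge L^8|J_a|/2>L\gamma_a$.

(iii) Otherwise the branch to $v$ and the branch to the leaf reached by $z$
separate at a clock, contrary to (ii).
\end{proof}

\subsection{The orientations}\label{sec:orient}

For a non-root node $v$ and $1\le j\le d$, put
\[
y_v=\min J_v-|J_v|,\qquad c_j(v)=L-3\big(d\cdot\mathrm{depth}(v)+j\big).
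\]
We have $1\le c_j(v)\le L-3$ and $c_{j+1}(v)=c_j(v)-3$. Moreover, for non-root
nodes $a\prec w$ and $j<d$,
\begin{align}
c_j(w)+1&\le c_{j+1}(a),\label{eq:c}\\
y_w&\ge y_a+|J_a|/2\qquad\text{if $a$ and $w$ have the same level.}\label{eq:y}
\end{align}

For $v$ of level at most $j-1$, the \emph{region} $X_j(v)$ is the set of points
$x$ such that
\begin{itemize}
\item $x$ has started $v$ and $o_v(x)\le c_j(v)$, and
\item if $v$ has level exactly $j-1$, then $Y_{b(v)}(x)\ge y_v$.
\end{itemize}
The set $S_j(v,i)$ consists of those $x\in X_j(v)$ such that
\begin{itemize}
\item $i$ lies in a $v$-term of $x$, and
\item if $v$ has level exactly $j-1$, then $Y_{b(v)}(x-i)\ge y_v$.
\end{itemize}
Note that the last condition is imposed at the bottom of the edge $(x,i)$. We
define $X_j^+(v)$ and $S_j^+(v,i)$ in the same way, with $c_j(v)+1$ in place of
$c_j(v)$. For $1\le j\le d-1$, a node is \emph{$j$-active} if it is a clock of
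level at most $j-1$ or a main node of rank $j$.

Let $\Or_0$ direct every edge up. Once $\Or_j$ is defined, a \emph{$j$-path}
is a directed walk in $\Or_j$, possibly of length zero. Let $\Live_j$ be the
set of points from which some $j$-path leads to a good point.

\begin{definition}
For $1\le j\le d-1$, the set $P_{j,i}$ consists of all points outside
$\Live_{j-1}$, together with all endpoints of $(j-1)$-paths that begin in
$S_j(v,i)$ for some $j$-active $v$. An edge $(x,i)$ points up in $\Or_j$ if
$x\in P_{j,i}$, and down otherwise.
\end{definition}

Each $P_{j,i}$ is closed under $\Or_{j-1}$, so Lemma~\ref{lem:tower} applies.

\subsection{Confinement of directed paths}\label{sec:confine}

A step of a path \emph{gains} a term if the new point contains the term and
the old one does not. It \emph{loses} the term in the opposite case.

\begin{lemma}\label{lem:key}
Let $0\le j\le d-1$, and let $v$ be a non-root node of level at most $j$. Let
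$x_0,\dots,x_m=z$ be a $j$-path from a point $x_0\in X^+_{j+1}(v)$ to a good
point $z$. Then the following hold for every $t$.
\begin{enumerate}
\item[(a)] The point $z$ reaches $v$.
\item[(b)] The point $x_t$ has started $v$, and
$o_v(x_t)\le\max\{o_v(x_0),c_{j+1}(v)\}+1$.
\item[(c)] Let $a\preceq v$ be a clock, a node of level $j$, or a main node of
rank $j$. If $i$ lies in an $a$-term of $x_t$, then $(x_t,i)$ points up in
$\Or_j$. In particular the path loses no $a$-term.
\item[(d)] Every internal $a\preceq v$ is tame at $x_t$.
\end{enumerate}
\end{lemma}

We use induction on $j$. If $j=0$, then $v$ is the child of the root. Every
good point reaches $v$, every point has started $v$, and $o_v=0$. All edges
point up, so $x_t\subseteq z$, and $v$ is tame at $x_t$ because it is tame at
$z$. For the rest of this subsection let $j\ge1$, and assume the lemma for
$j-1$.

\subsubsection{Consequences of the inductive hypothesis}

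\begin{claim}\label{claim:prev}
If $x\in\Live_{j-1}$ and $(x,i)$ points up in $\Or_j$, then $x\in S_j^+(w,i)$
for some $j$-active $w$, and $(x,i)$ points up in $\Or_{j-1}$. Moreover
$\Live_j\subseteq\Live_{j-1}$.
\end{claim}

\begin{proof}
The point $x$ lies on a $(j-1)$-path from some $S_j(w,i)$, with $w$
$j$-active, to a good point. Apply the inductive hypothesis to this path and
$w$. By (b), $x$ has started $w$ and $o_w(x)\le c_j(w)+1$. The node $w$ is a
clock or has level $j-1$. So by (c), $i$ still lies in a $w$-term of $x$, and
$(x,i)$ points up in $\Or_{j-1}$. If $w$ has level $j-1$, then (c) also shows
that no $b(w)$-term is lost, so $Y_{b(w)}(x-i)\ge y_w$. This proves the first
statement.

For the second, it suffices to show that the complement of $\Live_{j-1}$ is
closed under $\Or_j$. Let $x\notin\Live_{j-1}$. All edges with top $x$ point up
in $\Or_j$, so any step from $x$ is upward. If it entered $\Live_{j-1}$, then
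by the first statement it would also be a step of $\Or_{j-1}$, and $x$ would
lie in $\Live_{j-1}$.
\end{proof}

Now fix $v$ and a path as in Lemma~\ref{lem:key}. By Claim~\ref{claim:prev},
the whole path lies in $\Live_{j-1}$. For each upward step, from $x-i$ to $x$,
choose a $j$-active node $w$ with $x\in S_j^+(w,i)$. We call $w$ the
\emph{witness} of the step. The step gains a $w$-term.

\subsubsection{Nodes of level less than $j$}

\begin{claim}\label{claim:stay}
Let $a\preceq v$ be a non-root node of level at most $j-1$, and put
$\tau=\max\{o_a(x_0),c_{j+1}(a)\}$. Then every $x_t$ has started $a$ and
satisfies $o_a(x_t)\le\tau+1$. If $a$ has level $j-1$, then also
$Y_{b(a)}(x_t)\ge y_a+L$.
\end{claim}

We first record what the claim gives once it is known for $a$. Since
$o_a(x_0)\le o_v(x_0)\le c_{j+1}(a)+1$, we have $\tau+1\le c_j(a)$. Hence:
\begin{itemize}
\item[($*$)] Every $x_t$ lies in $X_j(a)$. Every internal $a'\preceq a$ is tame
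at $x_t$. If $a$ is $j$-active and $i$ lies in an $a$-term of $x_t$, then
$x_t\in S_j(a,i)$, so $(x_t,i)$ points up in $\Or_j$.
\end{itemize}
Here tameness comes from part (d) of the inductive hypothesis, applied to a
$(j-1)$-path from $x_t$ to a good point. The last statement uses
$Y_{b(a)}(x_t-i)\ge Y_{b(a)}(x_t)-L$.

\begin{proof}[Proof of Claim~\ref{claim:stay}]
We work down the branch, so we may assume ($*$) for all non-root proper
ancestors of $a$. Then no clock $\pi\prec a$ loses a term, and so every $x_t$
has started $a$. Each step changes $Y_{b(a)}$ by at most $L$, and changes $o_a$
by at most $L/\gamma_a<1/2$.

Call an upward step \emph{coarse} if it gains a term of a clock $\pi\prec a$.
These clocks are tame and lose nothing, so there are at most $3K\log n<L^7$
coarse steps. The only $j$-active proper ancestors of $a$ are clocks. So the
witness of any other upward step is not a proper ancestor of $a$.

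Let $Q$ be the longest initial part of the path on which $o_a\le\tau+1$. The
proof has four steps.

\medskip\noindent\emph{Step 1: every upward step of $Q$ that is not coarse has
a witness $w\succeq a$.}
Suppose that a step ending at $x$ has a witness $w$ incomparable with $a$. Take
a $(j-1)$-path from $x$ to a good point $z'$. By the inductive hypothesis $z'$
reaches $w$, so it does not reach $a$. Again by the inductive hypothesis,
$x\notin X_j(a)$. But $x$ has started $a$ and $o_a(x)\le c_j(a)$. It follows
that $a$ has level $j-1$ and $Y_{b(a)}(x)<y_a$.

Let $\pi$ be the parent of $a$. Either $\pi$ is the root or $x\in X_j(\pi)$, so
$z'$ reaches $\pi$. Hence $\pi$ is a clock, and $w\succeq a'$ for the sibling
$a'$ of $a$. Being $j$-active, $w$ has level $j-1$ and base $b(a)$. Thus
\[
y_{a'}\le y_w\le Y_{b(a)}(x)<y_a,
\]
so $a'$ is the left child of $\pi$. By part (c) of the inductive hypothesis,
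the path from $x$ to $z'$ loses no term of $\pi$ or of a clock above it. So $z'$
has started $a$. Since $z'$ reaches $a'$, this contradicts
Lemma~\ref{lem:sep}(ii).

Accordingly, call an upward step of $Q$ that is not coarse \emph{local} if its
witness is $a$, and \emph{fine} if its witness is strictly below $a$.

\medskip\noindent\emph{Step 2: $Q$ has at most $|J_a|/(4L)$ coarse and local
steps.}
Deleting the coarse steps cuts $Q$ into at most $L^7$ stretches. We show that
each stretch has at most $3\mu_a$ local steps. We may assume that $a$ is
$j$-active, since otherwise there are none.

Suppose that a step of $Q$ from $x$ to $x-i$ loses an $a$-term. Then
$x\notin S_j(a,i)$. As $x$ has started $a$ and $o_a(x)\le c_j(a)$, the node $a$
must have level $j-1$, and $Y_{b(a)}(x-i)<y_a$. In that case every local or
fine step begins at a point with $Y_{b(a)}\ge y_a$. So there is no further
upward step in this stretch.

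All local steps of a stretch therefore come before its first loss of an
$a$-term. Each of them gains an $a$-term. The last one ends in
$X_j^+(a)\cap\Live_{j-1}$, where $Y_a\le3\mu_a$ by part (d) of the inductive
hypothesis. This proves the bound for one stretch. By \eqref{eq:mu}, the total
number of coarse and local steps is at most
$4L^7\mu_a\le4|J_a|/L^2\le|J_a|/(4L)$.

\medskip\noindent\emph{Step 3: $Q$ is the whole path.}
A downward step does not increase $o_a$. By \eqref{eq:c}, a fine step with
witness $w$ ends at a point where $o_a\le o_w\le c_j(w)+1\le\tau$. By Step~2,
the coarse and local steps increase $o_a$ by at most $|J_a|/(4\gamma_a)<1/2$ in
total. So $o_a\le\tau+1/2$ on $Q$, and one more step cannot take it above
$\tau+1$.

\medskip\noindent\emph{Step 4: the lower bound.}
Let $a$ have level $j-1$, and suppose that $Y_{b(a)}(x_t)<y_a+L$. By Step~2,
until the next fine step we have
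\[
Y_{b(a)}<y_a+L+|J_a|/4<y_a+|J_a|/2.
\]
By \eqref{eq:y}, no fine step can begin at such a point. So the inequality
persists to the end of the path, and $Y_{b(a)}(z)<\min J_a$. But $z$ has started
$a$ and $o_a(z)\le L$, so $z$ reaches $a$ by Lemma~\ref{lem:sep}(iii). This is a
contradiction.
\end{proof}

If $v$ has level at most $j-1$, Lemma~\ref{lem:key} now follows. Part (b) is
contained in Claim~\ref{claim:stay} for $a=v$. Part (a) follows from it and
Lemma~\ref{lem:sep}(iii). Parts (c) and (d) follow from ($*$).

\subsubsection{Nodes of level $j$}

Let $v$ have level $j$, and let $u=b(v)$. This is a main node of rank $j$ and
level $j-1$, so ($*$) holds for $u$ and its non-root ancestors. A term of a node
with base $u$ is a union of $u$-terms. Hence ($*$) gives all of (c). In
particular every $x_t$ has started $v$.

An upward step with witness $w$ ends at a point of
$X_j^+(w)\cap X_j(u)\cap\Live_{j-1}$. By the inductive hypothesis some good
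point reaches both $w$ and $u$, so they are comparable. No $j$-active node lies
strictly below $u$. Thus every upward step gains a term of $u$ or of a clock
above $u$. None of these terms is ever lost, so the number $U$ of upward steps
satisfies
\[
U\le L^7+Y_u(z)-Y_u(x_0).
\]
Suppose that $z$ reaches a node $\pi$ with $u\prec\pi\preceq v$. Then
$Y_u(z)\le\max J_\pi$, while $Y_u(x_0)\ge y_v\ge y_\pi$. Therefore
\begin{equation}\label{eq:U}
U\le L^7+2|J_\pi|\le3|J_\pi|.
\end{equation}

We use this to follow $z$ down the branch. By ($*$) and
Lemma~\ref{lem:sep}(iii), $z$ reaches $u$. Being good, it also reaches the only
child of $u$. Suppose that $z$ reaches $\pi$, where $u\prec\pi\prec v$, and let
$a\preceq v$ be the child of $\pi$ on the branch. Then $\pi$ is a clock and
$|J_\pi|\le3|J_a|$. By \eqref{eq:U},
\[
o_a(z)\le o_a(x_0)+\frac{9L|J_a|}{\gamma_a}\le c_{j+1}(v)+2\le L.
\]
So $z$ reaches $a$, by Lemma~\ref{lem:sep}(iii). This proves (a).

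Now \eqref{eq:U} with $\pi=v$ gives
$o_v(x_t)\le o_v(x_0)+3L|J_v|/\gamma_v\le o_v(x_0)+1$, which completes (b).
Part (d) holds for $a\preceq u$ by ($*$). For an internal node $a$ with
$u\prec a\preceq v$, every $a$-term of $x_t$ is an $a$-term of $z$ by (c), and
$a$ is tame at $z$ by (a). So $a$ is tame at $x_t$. The proof of
Lemma~\ref{lem:key} is complete. \qed

\subsection{Proof of Claim~\ref{claim:nopath}}\label{sec:finish}

Suppose that a $(d-1)$-path leads from $x\in C(v,T)$ to $z\in C(v',T')$. The
leaf $v$ has level $d-1$. Lemma~\ref{lem:sep}(i) and the inequality
$Y_{b(v)}(x)\ge\min J_v$ show that $x\in X_d(v)$. Apply Lemma~\ref{lem:key} with
$j=d-1$. By (a), $z$ reaches $v$, so $v'=v$. By (c), $T$ is a $v$-term of $z$,
so $T'=T$. \qed

\section{A Fourier-Analytic Lower Bound on Average Sensitivity}\label{sec:fourier}

Theorem~\ref{thm:cells} gives no control of $f_\sigma$ outside the cells. We
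avoid the need for it by testing against a function supported on them.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $\alpha_r$ be the measure of $C_r$, and let
$\alpha=\sum_r\alpha_r\ge1/10$. Let $\mathbf 1_{C_r}$ be $1$ on $C_r$ and $0$
elsewhere, and put $F_\sigma=\sum_r\sigma_r\mathbf 1_{C_r}$. Then
\begin{equation}\label{eq:corr}
\langle f_\sigma,F_\sigma\rangle=\|F_\sigma\|_2^2=\alpha.
\end{equation}
Take $t=\kappa/4$ and let $\sigma$ be uniform. By Fact~\ref{fact:hyper},
\[
\E_\sigma\|F_\sigma^{\le t}\|_2^2=\sum_r\|\mathbf 1_{C_r}^{\le t}\|_2^2
\le3^t\sum_r\alpha_r^{3/2}\le3^{\kappa/4}2^{-\kappa/2}=o(1).
\]
Fix $\sigma$ with $\|F_\sigma^{\le t}\|_2=o(1)$. By \eqref{eq:corr} and
Cauchy--Schwarz, $\alpha\le o(1)+\sqrt\alpha\,\|f_\sigma-f_\sigma^{\le t}\|_2$.
Hence $\sum_{|S|>t}\widehat{f_\sigma}(S)^2\ge\alpha-o(1)\ge1/11$. Since
$\AS(f)=\sum_S|S|\widehat f(S)^2$, we get $\AS(f_\sigma)\ge\kappa/44$. The upper
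bound is Fact~\ref{fact:upper}.
\end{proof}

\section{Application to Learning}\label{sec:learn}

We recall the low-degree algorithm of Linial, Mansour and Nisan.

\begin{fact}[\cite{LMN}]\label{fact:lmn}
Suppose that every $f$ in a class of Boolean functions satisfies
$\sum_{|S|>t}\widehat f(S)^2\le\epsilon/2$. Then the class can be learned to
error $\epsilon$, with probability at least $9/10$, from uniform random
examples in time $\mathrm{poly}(n^t,1/\epsilon)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Fact~\ref{fact:upper} and Markov's inequality, Fact~\ref{fact:lmn} applies
to $\U_d$ with $\epsilon=1/100$ and $t=400n^{1-1/2^d}$. This is the upper bound.

For the lower bound, let the target be $f_\sigma$ with $\sigma$ uniform. If a
hypothesis $h:\bn\to\bits$ has error at most $1/100$, then
$\langle h,F_\sigma\rangle\ge0.08$ by \eqref{eq:corr}. For a fixed $h$, this
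inner product is a sum of independent random signs, whose coefficients have
squares summing to at most $\sum_r\alpha_r^2\le2^{-\kappa}$. By Hoeffding's
inequality it is at least $0.08$ with probability at most
$\exp(-\Omega(2^\kappa))$.

A random example can be simulated by a membership query. Once its random bits
are fixed, an algorithm that makes $q$ queries has at most $2^q$ possible
outputs. It therefore succeeds with probability at most
$2^q\exp(-\Omega(2^\kappa))$, and so $q=\Omega(2^\kappa)$.
\end{proof}

\section{Discussion}\label{sec:disc}

For $d\ge3$ our bounds differ by a power of $\log n$, which we have not tried
to optimize. Some loss is built into the construction, because one coordinate
can complete several terms at once. Is the maximum average sensitivity of
$\U_d$ equal to $\Theta_d(n^{1-1/2^d})$?

PTFs have two further properties that can be stated in terms of guides, and
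that we have not imposed. First, their guides commute: the guide obtained from
a sequence of directions can be chosen to depend only on the set of
directions. Second, PTFs are closed under negating and identifying variables.
This is what allows the reduction from noise sensitivity to average
sensitivity in~\cite[Section~7]{DRST}, and our examples say nothing about the
noise sensitivity bounds obtained in that way. By Theorem~\ref{thm:as}, a
combinatorial proof of the Gotsman--Linial bound needs some input beyond
iterated unateness. It would be interesting to know whether commuting guides
already force an exponent smaller than $1-1/2^d$ for $d\ge3$.

\end{document}
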